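# Coordinatewise learned optimizers have finitely many stable Pareto weights on generic multi-objective problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned optimizers for multi-objective optimization, such as the ML2O method of Yang, Yang and Tang, are meant to go beyond weighted sums. We ask at which trade-offs they can stop when one recurrent cell is applied separately to each of the $N$ coordinates. For every continuous cell built from standard activation functions, we construct a finite set $E$ of weights that does not depend on the problem. For every smooth problem with $M\le N$ objectives and almost every linear perturbation of it, a linearly stable rest point can be Pareto critical only with a weight in $E$. If the coordinates share $r$ numbers per step and $N\ge M+2r$, the same holds with $\dim E\le r$. For $r=0$, large $N$ and Gaussian perturbations, under uniform smoothness and size bounds, weights away from $E$ miss criticality by order $\sqrt N$ with high probability. We then study the guarded method GML2O for contractive cells whose steady output vanishes on no open set. For almost every perturbation, a convergent run with exact gradients and constant step accepts the learned update only finitely often, unless the weights of its limit lie in $E$. For analytic steady outputs and $N\ge2M$, this extends to dynamic sampling, with countably many further exceptional limits.

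## 1 Introduction

Multi-objective optimization (MOO) minimizes several conflicting objectives at once. Its solutions usually form a continuum, and each is stationary for some weighted sum of the objectives. An optimizer therefore has to reach this continuum and also select a trade-off on it.

Scalarization [2] makes the selection in advance by fixing the weights. Gradient manipulation methods, such as the multiple-gradient descent algorithm (MGDA) [3], recompute the weights from inner products of the gradients. Hu, Ho and Yu [4] give general sufficient conditions for the convergence of such methods. Kurin et al. [5] examine the points at which several of them stop, and the experiments in [5, 6] question their advantage over fixed weights.

Learning to optimize [7] replaces a designed rule by a trained recurrent network. Yang, Yang and Tang [1] brought this approach to MOO. Their multi-gradient learning to optimize (ML2O) method feeds the $M$ gradients to long short-term memory (LSTM) modules, so its output need not be a weighted combination of gradients. Since they have no convergence proof for ML2O, they add a guard in the manner of [8, 9]. The guarded method, GML2O, accepts the learned update only when it beats a designed fallback, and it inherits the fallback's criticality guarantee.

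This leaves a basic question. *At which trade-offs can the learned optimizer itself stop, and for how long does the guard keep using it?*

A learned optimizer usually transfers between problem sizes by applying one cell to every coordinate [7, 11]. The paper [1] does not spell this out, but it reuses one trained optimizer on networks of different sizes, and we adopt the coordinatewise reading throughout. Some designed methods, such as AdaTask [10], have the same structure. Pareto criticality requires all $N$ coordinates to agree on one weight vector, while each copy of the cell sees only its own $M$ partial derivatives. We obtain the following results.

- An optimizer with arbitrary coordinatewise memory that always converges to a Pareto critical point on strongly convex quadratics minimizes one fixed weighted sum on all of them (Theorem 3.1).
- The obstruction also appears on individual problems, separable or not. A cell built from standard activations has a finite set $E$ of weights. After almost any linear perturbation of a smooth problem with $N\ge M$, every weight of a linearly stable rest point lies in $E$. With $r$ shared numbers and $N\ge M+2r$, we have $\dim E\le r$ (Theorem 3.2).
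- For $r=0$ and Gaussian perturbations of large, uniformly smooth problems, stable rest points of norm $O(\sqrt N)$ miss criticality by order $\sqrt N$ at all weights away from $E$, with high probability (Theorem 3.3).
- For contractive cells whose steady output vanishes on no open set, convergent runs of GML2O on generic problems eventually use only the fallback, apart from a described set of exceptional limits. Theorem 4.1 treats dynamic sampling and needs analyticity. Theorem 4.2 treats exact gradients. For strongly convex problems with Gaussian perturbations, Theorem 4.3 bounds the last accepted step independently of $N$.

The closest work is that of Liu et al. [11], who derive necessary structure for single-objective learned optimizers from a fixed-point condition. There it suffices for this condition that a zero gradient produce a zero update, which a coordinatewise cell can arrange. To our knowledge, no general obstruction of the present kind has been given for several objectives.

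Several ideas come from elsewhere. Theorem 3.1 adapts the reasoning behind linear opinion pools [12] and Myerson's characterization of utilitarianism [13]. Counting shared real numbers goes back to work on message spaces in economics [14]. Generic linear perturbations are used in MOO in [15]. Balancing the size of a net against a small-ball probability is standard in random matrix theory [16].

Section 2 fixes notation. Section 3 studies ML2O and Section 4 studies GML2O. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

Let $M\ge2$, let $\Delta$ be the probability simplex in $\mathbb R^M$, and put $\lambda^\perp=\{w\in\mathbb R^M:\lambda^Tw=0\}$. Vectors carry the Euclidean norm and matrices the Frobenius norm. We consider
$$\min_{x\in\mathbb R^N}F(x)=(f^1(x),\dots,f^M(x))^T .$$
The Jacobian $\nabla F(x)\in\mathbb R^{M\times N}$ is always assumed locally Lipschitz. Its $j$th column is $\partial_jF(x)\in\mathbb R^M$.

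**Definition 2.1** (Pareto criticality). A *weight* of $x$ is a vector $\lambda\in\Delta$ with $\nabla F(x)^T\lambda=0$. Equivalently, every column of $\nabla F(x)$ lies in $\lambda^\perp$. A point is *Pareto critical* if it has a weight.

If the objectives are strongly convex, a point with weight $\lambda$ is the unique minimizer of $\lambda^TF$. Every other point is then worse in some objective.

For $W\in\mathbb R^{M\times N}$, let $d(W)$ be the element of least norm in $\{W^T\lambda:\lambda\in\Delta\}$. MGDA moves along $-d(\nabla F(x))$. The map $d$ is continuous [1, Lemma 4.2], and its optimality condition gives
$$\min_i\,(Wd(W))_i=\|d(W)\|^2. \tag{1}$$

**Perturbations.** For $A\in\mathbb R^{M\times N}$, put $F_A(x)=F(x)+Ax$. "Almost every $A$" refers to Lebesgue measure. We call $A$ *$\sigma$-Gaussian* if its entries are independent $\mathcal N(0,\sigma^2)$. Gaussian concentration then gives
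$$\mathbb P\big(\|A\|>B_1\sqrt N\big)\le e^{-N},\qquad B_1=\sigma(\sqrt M+\sqrt2). \tag{2}$$
For quantitative statements we use the class $\mathcal F_N(L,B)$ of problems with
$$\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|,\qquad \|\nabla F(0)\|\le B\sqrt N .$$

**Definable sets.** A set or map is *definable* if it is described by a first-order formula using real constants, arithmetic, inequalities and $\exp$. Networks built from sigmoid, $\tanh$, ReLU, logarithms and square roots are definable for all values of their parameters. This structure is o-minimal by Wilkie's theorem [18], so the following facts hold [19, Chapters 3, 4 and 7].

- **(D1)** A definable set is a finite union of $C^1$ submanifolds, and its dimension is the largest of their dimensions. In particular, a countable definable set is finite. A definable subset of $\mathbb R^n$ has dimension $n$ exactly when its interior is nonempty.
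- **(D2)** Closure and projection preserve definability and do not increase dimension. The boundary of a definable subset of $\mathbb R^n$ has dimension less than $n$.
- **(D3)** If a definable family of sets of dimension at most $b$ is indexed by a set of dimension at most $a$, its union has dimension at most $a+b$.

## 3 ML2O

### 3.1 Arbitrary memory

Consider first any optimizer of the form
$$x_{k+1,j}=\Phi_k\big(x_{1,j},\partial_jF(x_1),\dots,\partial_jF(x_k)\big), \tag{3}$$
where the functions $\Phi_k$ are arbitrary but do not depend on $j$, $N$ or $F$. Let $P$ be the problem on $\mathbb R^M$ with objectives $\frac12\|y-e_i\|^2$, and put $\hat F(x,y)=F(x)+P(y)$.

**Theorem 3.1.** *Let $\mathcal C$ be a nonempty class of problems closed under $F\mapsto\hat F$. Suppose that (3) converges to a Pareto critical point on every problem in $\mathcal C$, from every starting point. Then a single $\lambda\in\Delta$ is a weight of all these limits.*

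*proof:* Let $x_k\to x^*$ be a run on $F\in\mathcal C$, and let $y_k$ be the run on $P$ started at $0$. By induction, the run on $\hat F$ started at $(x_1,0)$ is $(x_k,y_k)$. Hence $y_k$ converges to some $\lambda$, which does not depend on $F$ or $x_1$. A weight $\omega$ of $(x^*,\lambda)$ satisfies $\nabla F(x^*)^T\omega=0$ and $\nabla P(\lambda)^T\omega=\lambda-\omega=0$. Thus $\lambda$ is a weight of $x^*$. ∎

**Remark 3.1.** Take $\mathcal C$ to be the strongly convex quadratics. Started on $P$ at any point of $\Delta$ other than $\lambda$, such an optimizer leaves an optimal point and worsens some objective. The training loss of [1], summed over $k$, is at least $\max_i\{f^i(x_K)-f^i(x_1)\}$, so it is eventually positive on this run.

Theorem 3.1 uses specially built problems and demands convergence on all of them. A trained optimizer only needs to work near its training problems, so we next fix one problem and perturb it.

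### 3.2 Rest points

A *cell* consists of a closed set $\mathcal H\subset\mathbb R^H$, an initial state in $\mathcal H$, and continuous maps $T$ and $G$ on $\mathcal H\times\mathbb R^M\times\mathbb R^r$, with values in $\mathcal H$ and $\mathbb R$. It generates
$$h_{k+1,j}=T(h_{k,j},w_{k,j},s_k),\qquad g_{k,j}=G(h_{k,j},w_{k,j},s_k),\qquad x_{k+1}=x_k-\alpha_kg_k. \tag{4}$$
Here $\alpha_k>0$, and $w_{k,j}$ is the $j$th column of the Jacobian or of its estimate. The *signal* $s_k\in\mathbb R^r$ is shared by all coordinates and may be computed in any way, for example from losses or gradient norms. ML2O has $r=0$, and $h_{k,j}$ collects the states of its specific and shared modules.

**Assumption 3.1.** $\mathcal H$, $T$ and $G$ are definable.

Put $\Psi(h,w,s)=(T(h,w,s)-h,\ G(h,w,s))\in\mathbb R^{H+1}$. A *rest point* is a triple $(x,(h_j)_{j\le N},s)$ with
$$\Psi(h_j,\partial_jF(x),s)=0\quad\text{for all }j.$$
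If $\sum_k\alpha_k=\infty$, the gradient errors tend to zero and $(x_k,h_k,s_k)$ converges, then its limit is a rest point by continuity.

Call a zero $(h,w,s)$ of $\Psi$ *regular* if $h$ is interior to $\mathcal H$, $\Psi$ is $C^1$ nearby, and $D_{(h,w)}\Psi$ has rank $H+1$. Define
$$Z_s=\{w:\Psi(h,w,s)=0\text{ for some }h\},$$
$$Z_s^*=\partial Z_s\ \cup\ \operatorname{cl}\{w:(h,w,s)\text{ is a regular zero for some }h\}.$$

**Definition 3.1.** Coordinate $j$ is *active* at a rest point if $\partial_jF(x)\in Z_s^*$.

An inactive coordinate lies inside an open set of inputs at which the cell can rest. The next lemma shows that many inactive coordinates force a highly degenerate rest point.

**Lemma 3.1.** *Consider a rest point $(x,h,s)$.*

*(a) If $Z_s$ has empty interior, every coordinate is active.*

*(b) Suppose that $F$ is $C^2$, the signal is a differentiable function $S(x,h)$, each $h_j$ is interior to $\mathcal H$, and $\Psi$ is $C^1$ near each $(h_j,\partial_jF(x),s)$. Let $\nu$ be the geometric multiplicity of the eigenvalue $1$ in the linearization of one step of (4) with exact gradients. Then at least $N-\nu-r$ coordinates are active.*

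*proof:* In case (a) we have $Z_s\subset\partial Z_s$.

For (b), let $J$ be the derivative of
$$(x,h)\mapsto\big(\Psi(h_j,\partial_jF(x),S(x,h))\big)_{j\le N}.$$
It is a square matrix whose kernel is the eigenspace in question, so its left kernel has dimension $\nu$.

Suppose that $m$ coordinates are inactive. For each of them the zero is not regular, so there is $\ell_j\ne0$ with $\ell_j^TD_{(h,w)}\Psi=0$. Place $\ell_j$ in block $j$ and extend it by zeros to a vector $\hat\ell_j$. The chain rule gives
$$\hat\ell_j^TJ=\ell_j^T(D_s\Psi)\,DS.$$
Thus $m$ independent vectors are mapped into the row space of $DS$, which has dimension at most $r$. Hence $\nu\ge m-r$. ∎

We call a rest point *linearly stable* if the hypotheses of (b) hold and the linearization has spectral radius less than $1$. Such a point has $\nu=0$. Now define
$$E=\{\lambda\in\Delta:\ \dim(Z_s^*\cap\lambda^\perp)=M-1\text{ for some }s\}. \tag{5}$$
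This set depends only on the cell. It contains $\lambda$ when, on an open piece of $\lambda^\perp$, the cell rests just as gradient descent on $\lambda^TF$ would.

**Lemma 3.2.** *Under Assumption 3.1, $E$ is definable and $\dim E\le r$. In particular, $E$ is finite when $r=0$.*

*proof:* All the sets above have first-order descriptions. Fix $s$. The regular zeros form a manifold of dimension $(H+M)-(H+1)=M-1$ in the variables $(h,w)$. By (D2), $\dim Z_s^*\le M-1$. By (D1), the $(M-1)$-dimensional Hausdorff measure is $\sigma$-finite on $Z_s^*$.

For distinct $\lambda\in\Delta$, the sets $Z_s^*\cap\lambda^\perp$ meet inside subspaces of dimension $M-2$, which have measure zero. So only countably many of them have positive measure. The set of $\lambda$ satisfying (5) for this $s$ is therefore countable, and hence finite. Now apply (D3) to the union over $s$. ∎

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, and let $F$ be any problem. For almost every $A$, every weight of every rest point of $F_A$ with at least $M+r$ active coordinates lies in $E$. If $N\ge M+2r$, this covers all linearly stable rest points.*

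*proof:* Fix a set $I$ of $M+r$ coordinates. For $\lambda\in\Delta\setminus E$ and $s\in\mathbb R^r$, consider the matrices whose columns all lie in $\lambda^\perp$ and whose columns indexed by $I$ also lie in $Z_s^*$. By (5), they form a set of dimension at most $N(M-1)-(M+r)$.

Let $\mathcal W_I$ be the union of these sets over $(\lambda,s)$. By (D3),
$$\dim\mathcal W_I\le(M-1)+r+N(M-1)-(M+r)=N(M-1)-1.$$
If the conclusion fails for $A$, then $A=W-\nabla F(x)$ for some $I$ and some $(x,W)\in\mathbb R^N\times\mathcal W_I$. This domain is a finite union of manifolds of dimension at most $MN-1$, and the map is locally Lipschitz. Its image is therefore null in $\mathbb R^{M\times N}$. The last assertion follows from Lemma 3.1. ∎

**Remark 3.2.** If $r\le M-2$, then $E$ is nowhere dense in $\Delta$. Reaching an open set of weights at such rest points thus needs $M-1$ shared numbers, whatever the size of the cell. This is exactly what MGDA shares.

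### 3.3 The size of the gap

Theorem 3.2 would allow rest points that are extremely close to critical. We now exclude them in high dimension.

**Lemma 3.3.** *Let $Z\subset\mathbb R^M$ be closed and $K\subset\Delta$ compact. Suppose that $Z\cap\lambda^\perp$ is null in $\lambda^\perp$ for every $\lambda\in K$. Given $L,B,R,\sigma>0$, there are $c>0$ and $N_0$ with the following property.*

*Let $N\ge N_0$, $F\in\mathcal F_N(L,B)$, and let $A$ be $\sigma$-Gaussian. With probability at least $1-2e^{-N}$, we have $\|A\|\le B_1\sqrt N$, and no $x$ with $\|x\|\le R\sqrt N$ and $\lambda\in K$ satisfy both*
$$\|\nabla F_A(x)^T\lambda\|\le c\sqrt N,\qquad \#\{j:\operatorname{dist}(\partial_jF_A(x),Z)\le c\}\ge N/4. \tag{6}$$

*proof:* We may assume that $Z$ and $K$ are nonempty. Put $B_0=B+LR$, so that $\|\nabla F(x)\|\le B_0\sqrt N$ on the ball. Let $\Pi_\lambda$ be the orthogonal projection onto $\lambda^\perp$, let $\xi$ be standard Gaussian in $\mathbb R^M$, and define
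$$\theta(\delta)=\sup\big\{\mathbb P\big(\operatorname{dist}(\Pi_\lambda(v+\sigma\xi),Z)\le\delta\big):\ \lambda\in K,\ \|v\|\le4B_0\big\}.$$

We first show that $\theta(\delta)\to0$ as $\delta\to0$. By compactness it suffices to consider sequences $(\lambda_n,v_n,\delta_n)\to(\lambda,v,0)$. Since $Z$ is closed, the corresponding events occur infinitely often only if $\Pi_\lambda(v+\sigma\xi)\in Z$. This has probability zero, so the reverse Fatou lemma proves the claim.

Let $0<c\le1$. Choose a $c\sqrt N$-net of the ball with at most $((1+2R)/c)^N$ points, and a $c$-net of $K$ with at most $(3/c)^M$ points. Take each net inside the set that it covers.

Suppose that $\|A\|\le B_1\sqrt N$ and that $(x,\lambda)$ satisfies (6). Let $x',\lambda'$ be the nearest net points and $W=\nabla F_A(x')$. Then
$$\|W^T\lambda'\|\le(1+L+B_0+B_1)\,c\sqrt N .$$
Write the columns of $W$ as $w_j=t_j\lambda'/\|\lambda'\|+p_j$ with $p_j\perp\lambda'$. Since $\|\lambda'\|\ge M^{-1/2}$,
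$$\|t\|\le ac\sqrt N,\qquad a=\sqrt M(1+L+B_0+B_1). \tag{7}$$
By Markov's inequality, each of the conditions
$$|t_j|>4ac,\qquad \|w_j-\partial_jF_A(x)\|>4Lc,\qquad \|\partial_jF(x')\|>4B_0$$
holds for at most $N/16$ indices. Removing these from the indices counted in (6), and putting $b=1+4a+4L$, we get
$$\#\{j:\ \|\partial_jF(x')\|\le4B_0,\ \operatorname{dist}(p_j,Z)\le bc\}\ge N/16. \tag{8}$$

Now fix the net pair $(x',\lambda')$. The columns $w_j$ are independent isotropic Gaussian vectors with means $\partial_jF(x')$. Hence all the $t_j$ and $p_j$ are independent, and so are the events (7) and (8).

A ball of radius $ac\sqrt N$ in $\mathbb R^N$ has volume at most $(2\pi e)^{N/2}(ac)^N$. So (7) has probability at most $(\sqrt e\,ac/\sigma)^N$. A union bound over index sets shows that (8) has probability at most $2^N\theta(bc)^{N/16}$.

When we sum over the nets, the factors $c^N$ and $c^{-N}$ cancel. The probability that some net pair satisfies (7) and (8) is at most
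$$(3/c)^M\Big[\,2\sqrt e\,a(1+2R)\,\sigma^{-1}\,\theta(bc)^{1/16}\Big]^N .$$
Choose $c$ so that the bracket is at most $e^{-2}$, and take $N_0\ge M\log(3/c)$. The bound is then at most $e^{-N}$. Adding (2) completes the proof. ∎

**Theorem 3.3.** *Suppose that Assumption 3.1 holds with $r=0$. Given $L,B,R,\sigma,\eta>0$, there are $c>0$ and $N_0$ with the following property.*

*Let $N\ge N_0$, $F\in\mathcal F_N(L,B)$, and let $A$ be $\sigma$-Gaussian. With probability at least $1-2e^{-N}$, every rest point of $F_A$ with $\|x\|\le R\sqrt N$ and at least $N/4$ active coordinates satisfies*
$$\|\nabla F_A(x)^T\lambda\|>c\sqrt N\qquad\text{for all }\lambda\in\Delta\text{ with }\operatorname{dist}(\lambda,E)\ge\eta .$$

*proof:* Apply Lemma 3.3 with $Z=Z^*$ and $K=\{\lambda\in\Delta:\operatorname{dist}(\lambda,E)\ge\eta\}$. Its hypothesis holds by (5). The active coordinates supply the second condition in (6), so the first must fail. ∎

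On the same event $\|\nabla F_A(x)\|\le(B_0+B_1)\sqrt N$. The gap is therefore a fraction of the whole Jacobian that does not shrink with $N$. If $E$ is empty, the conclusion reads $\|d(\nabla F_A(x))\|>c\sqrt N$.

## 4 GML2O

From now on $r=0$, and $f^i$ denotes the objectives of the problem being solved. At the point $z_k$, GML2O computes a Jacobian estimate $Y_k$, feeds its columns to the cell, and forms
$$u_{k+1}=z_k-\alpha_kg_k,\qquad x_{k+1}=z_k-\alpha_kd(Y_k).$$
The learned update is *accepted*, and $z_{k+1}=u_{k+1}$, if
$$\max_i\{f^i(u_{k+1})-f^i(z_k)\}<\max_i\{f^i(x_{k+1})-f^i(z_k)\}. \tag{9}$$
Otherwise $z_{k+1}=x_{k+1}$. The hidden states are updated in both cases.

**Assumption 4.1.** Assumption 3.1 holds, together with the following.

(a) For some norm and some $\rho<1$, each map $T(\cdot,w)$ is a $\rho$-contraction of $\mathcal H$.

(b) Let $h(w)$ be its fixed point, and call $\varphi(w)=G(h(w),w)$ the *steady output*. The set $Z=\{\varphi=0\}$ has empty interior.

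**Remark 4.1.** Condition (a) is the usual stability condition for recurrent models [20]. It holds for moving averages, and for LSTM cells with bounded input features and small recurrent weights. Condition (b) says that the cell does not ignore an open set of constant inputs. By Lemma 3.1(a), all coordinates of all rest points are then active.

**Lemma 4.1.** *Under Assumption 4.1, $\varphi$ is continuous and $Z^*=Z$. Given $D>0$ and $\varepsilon_k\to0$, there is $\delta_k\to0$ with the following property. If $\|w\|\le D$ and the inputs of a coordinate satisfy $\|w_k-w\|\le\varepsilon_k$ for all $k$, then its $k$th output is within $\delta_k$ of $\varphi(w)$.*

*proof:* In the contraction norm,
$$(1-\rho)\|h(w')-h(w)\|\le\|T(h(w),w')-T(h(w),w)\|.$$
So $h(\cdot)$ and $\varphi$ are continuous. Thus $Z$ is closed with empty interior, which gives $Z^*=Z$. Moreover,
$$\|h_{k+1}-h(w)\|\le\rho\|h_k-h(w)\|+\|T(h(w),w_k)-T(h(w),w)\|.$$
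The last term is bounded and tends to zero uniformly over the allowed inputs, by uniform continuity on compact sets. Hence $h_k\to h(w)$ uniformly. Uniform continuity of $G$ on compact sets finishes the proof. ∎

### 4.1 The stochastic fallback

Algorithm 2 of [1] uses $\alpha_k=1/k$ and averages at least $k^q$ independent unbiased samples at step $k$. It satisfies
$$\alpha_k\to0,\qquad \sum_k\alpha_k=\infty,\qquad Y_k-\nabla F_A(z_k)\to0 \tag{10}$$
almost surely in two standard cases. For bounded noise and any $q>0$, use Hoeffding's inequality and the Borel–Cantelli lemma. For bounded variance and $q>1$, the expected squared errors are summable.

**Theorem 4.1.** *Suppose that Assumption 4.1 holds, $\varphi$ is real analytic, and $N\ge2M$. For every $F$ and almost every $A$, there is a countable set $\Gamma_A\subset\mathbb R^N$, finite if $F$ is definable, with the following property.*

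*If a run of GML2O on $F_A$ satisfies (10) and converges to $z^*$, then $z^*$ is Pareto critical. The learned update is accepted only finitely often, unless $z^*\in\Gamma_A$ or all weights of $z^*$ lie in $E$.*

*proof:* Let $W=\nabla F_A(z^*)$, with columns $w_j$. Then $Y_k\to W$, and Lemma 4.1 gives $g_k\to g=(\varphi(w_j))_{j\le N}$. After division by $\alpha_k$, the left side of (9) tends to $-\min_i(Wg)_i$. By (1), the right side tends to $-\|d(W)\|^2$.

If $d(W)\neq0$, every objective eventually decreases by at least $\alpha_k\|d(W)\|^2/2$ per step. This contradicts convergence, so $z^*$ is critical.

Suppose that the learned update is accepted infinitely often. Then $Wg\ge0$ componentwise. Let $\lambda\notin E$ be a weight of $z^*$, with support $I$ of size $n$. Since $\lambda^TWg=0$, we have $(Wg)_i=0$ for $i\in I$. Let $I'$ be $I$ without its largest element. Then
$$Q(W):=\sum_{j=1}^N\varphi(w_j)\,(w_j)_{I'}=0\in\mathbb R^{n-1}.$$

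We claim that, for fixed $\lambda\notin E$, the zeros of $Q$ in $(\lambda^\perp)^N$ have dimension at most $N(M-1)-(n-1)$. This is trivial for $n=1$. For $n\ge2$, it holds where $DQ$ is onto, by the implicit function theorem.

Where $DQ$ is not onto, there is a unit vector $v\in\mathbb R^{n-1}$ such that every column is a critical point of
$$\psi_v(w)=\varphi(w)\,v^Tw_{I'},\qquad w\in\lambda^\perp .$$
The first factor is not identically zero on $\lambda^\perp$, because $\lambda\notin E$. Neither is the second, because $\lambda$ has a nonzero entry outside $I'$. So $\psi_v$ is analytic, is not identically zero, and vanishes at $0$. It is therefore nonconstant, and its critical set has empty interior. By (D1), that set has dimension at most $M-2$. By (D3), the matrices where $DQ$ is not onto form a set of dimension at most
$$(n-2)+N(M-2)\le N(M-1)-(n-1),$$
where we used $N\ge2M$. This proves the claim.

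The weights with support $I$ form a set of dimension $n-1$. Taking the union of the zero sets over all $I$ and all $\lambda\notin E$ gives a definable set $\mathcal W$ with $\dim\mathcal W\le N(M-1)$. Put
$$\Gamma_A=\{x:\nabla F(x)+A\in\mathcal W\}.$$
We have shown that $z^*\in\Gamma_A$.

The set $\Gamma_A$ is in bijection with the fibre over $A$ of the locally Lipschitz map $(x,W)\mapsto W-\nabla F(x)$ on $\mathbb R^N\times\mathcal W$. This domain is covered by countably many compact pieces of $C^1$ charts of dimension at most $MN$. By the area formula, almost every $A$ has finitely many preimages in each piece. So $\Gamma_A$ is countable. If $F$ is definable, so is $\Gamma_A$, and it is finite by (D1). ∎

For strongly convex quadratics, each weight determines one point, so there are only finitely many exceptional limits in total.

### 4.2 The deterministic fallback

Algorithm 3 of [1] uses exact gradients and a constant step $0<\alpha<2/L$. Put $d_k=d(\nabla F_A(z_k))$ and $\gamma=\alpha(1-\alpha L/2)$. As in [1], the descent lemma, (1) and (9) give
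$$f^i(z_{k+1})\le f^i(z_k)-\gamma\|d_k\|^2\qquad\text{for all }i. \tag{11}$$
Here neither analyticity nor the set $\Gamma_A$ is needed.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds, $\nabla F$ is $L$-Lipschitz, $0<\alpha<2/L$ and $N\ge M$. For almost every $A$, every convergent run on $F_A$ has a Pareto critical limit. It accepts the learned update only finitely often, unless all weights of the limit lie in $E$.*

*proof:* Let $z_k\to z^*$. By (11), $d_k\to0$, so $z^*$ is critical. At accepted steps, $\alpha g_k=z_k-z_{k+1}$. If there are infinitely many, then $g_k\to0$ along them, and Lemma 4.1 gives $\varphi(\partial_jF_A(z^*))=0$ for all $j$. Thus $z^*$, with the states $h(\partial_jF_A(z^*))$, is a rest point with $N\ge M$ active coordinates. Theorem 3.2 applies. ∎

Finally, we bound the time of the last acceptance.

**Theorem 4.3.** *Suppose that Assumption 4.1 holds. Given $\mu,L,B,R,\sigma,\eta>0$ and $0<\alpha<2/L$, there are $k_0$ and $N_0$ with the following property.*

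*Let $N\ge N_0$, let $F\in\mathcal F_N(L,B)$ have $\mu$-strongly convex objectives, and let $A$ be $\sigma$-Gaussian. With probability at least $1-2e^{-N}$, every run on $F_A$ with $\|z_1\|\le R\sqrt N$ converges to a Pareto critical point $z^*$ and obeys this rule: if $z^*$ has a weight at distance at least $\eta$ from $E$, then no learned update is accepted at any step $k\ge k_0$.*

*proof:* All constants below are independent of $N$, $F$ and $z_1$. We first prove linear convergence, using the merit function of [17],
$$U(z)=\sup_y\min_i\{f^i(z)-f^i(y)\}\ge0.$$
Write $d_k=\nabla F_A(z_k)^T\lambda_k$ with $\lambda_k\in\Delta$. The function $\lambda_k^TF_A$ is $\mu$-strongly convex, has gradient $d_k$ at $z_k$, and does not increase at step $k$. Hence
$$U(z_k)\le\frac{\|d_k\|^2}{2\mu},\qquad \|z_{k+1}-z_k\|\le\frac{2\|d_k\|}{\mu}.$$
By (11),
$$0\le U(z_{k+1})\le U(z_k)-\gamma\|d_k\|^2\le(1-2\mu\gamma)U(z_k).$$
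Choose $\tau\in(0,1)$ with $\tau^4\ge1-2\mu\gamma$. Then $\|d_k\|^2\le\tau^{4(k-1)}\|d_1\|^2/(2\mu\gamma)$, so the run converges to a critical point $z^*$. If $\|A\|\le B_1\sqrt N$, then $\|d_1\|\le(B+LR+B_1)\sqrt N$, and summing the step lengths gives
$$\|z_k-z^*\|\le C_1\tau^{2k}\sqrt N. \tag{12}$$

Apply Lemma 3.3 with radius $R+C_1$, the set $Z=\{\varphi=0\}$ and $K=\{\lambda\in\Delta:\operatorname{dist}(\lambda,E)\ge\eta\}$. We work on its event. Suppose that $z^*$ has a weight in $K$, and put $w_j=\partial_jF_A(z^*)$. The first condition in (6) holds, so more than $3N/4$ indices satisfy $\operatorname{dist}(w_j,Z)>c$.

To control the whole input history of a coordinate, define
$$V_j^2=\|w_j\|^2+\sum_{k\ge1}\tau^{-2k}\|w_{k,j}-w_j\|^2 .$$
By (12) and the Lipschitz bound, $\sum_jV_j^2\le C_2^2N$. So at most $N/4$ indices have $V_j>2C_2$. At least $N/2$ indices therefore satisfy
$$\|w_j\|\le2C_2,\qquad \operatorname{dist}(w_j,Z)\ge c,\qquad \|w_{k,j}-w_j\|\le2C_2\tau^k\ \text{ for all }k .$$

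The first two conditions define a compact set on which $|\varphi|\ge2\kappa$ for some $\kappa>0$. By Lemma 4.1, there is $k_1$ such that $|g_{k,j}|\ge\kappa$ for all these indices and all $k\ge k_1$. An acceptance at such a step would give
$$\alpha\kappa\sqrt{N/2}\le\alpha\|g_k\|=\|z_{k+1}-z_k\|\le2C_1\tau^{2k}\sqrt N .$$
The factor $\sqrt N$ cancels, and the inequality fails for all $k\ge k_0$ with a suitable $k_0\ge k_1$. ∎

**Remark 4.2.** By (11), $F_A(z^*)\le F_A(z_1)$ componentwise. The condition on the weight can therefore be checked in advance. It holds whenever each minimizer of $\lambda^TF_A$ with $\operatorname{dist}(\lambda,E)<\eta$ is worse than $z_1$ in some objective.

## 5 Examples

**Counting the weights.** Suppose that Assumption 4.1 holds and $\varphi$ is analytic. For $\lambda\in E$, the function $\varphi$ vanishes on an open piece of $\lambda^\perp$, and hence on all of it. So $\lambda^Tw$ divides the lowest nonzero homogeneous term of $\varphi$ at $0$. It follows that $|E|$ is at most the order of vanishing of $\varphi$ at $0$.

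In particular, a cell with $\nabla\varphi(0)\ne0$ has at most one weight, which is proportional to $\nabla\varphi(0)$. It may have none. For $\varphi(w)=\tanh w_1+2\tanh w_2$, the only candidate is $(1/3,2/3)$. But $\varphi(2t,-t)\not\equiv0$, so $E=\emptyset$.

**Sharpness.** Every finite set $E_0\subset\Delta$ occurs as $E$, through the memoryless cell $G(w)=\prod_{\lambda\in E_0}\lambda^Tw$.

For $1\le r\le M-1$, let $s\mapsto\lambda(s)$ be a continuous definable map onto an $r$-dimensional face of $\Delta$, and put $G(w,s)=\lambda(s)^Tw$. Then $E$ is that face. On a strongly convex problem, each of its weights occurs at a rest point with all coordinates active. The bound $\dim E\le r$ is thus attained.

**Active coordinates are needed.** Take $\mathcal H=\Delta$, $T(h,w)=h$ and $G(h,w)=h^Tw$. Every Pareto critical point becomes a rest point once all coordinates store its weight. So Theorem 3.2 fails without a nondegeneracy hypothesis. Theorem 3.1 still applies to cells with this kind of permanent memory.

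**The effect on GML2O.** Let every objective of $F$ be $\frac12\|x\|^2$, let $A$ be $\sigma$-Gaussian, and let $0<\alpha<\min\{1,2/\sqrt M\}$. The critical points of $F_A$ are $x_\lambda=-A^T\lambda$. The vector $d_k$ is $z_k$ minus its projection onto this set.

Start within $\varepsilon\sqrt N$ of $x_\lambda$, where $\operatorname{dist}(\lambda,E)\ge\eta+2\varepsilon/\sigma$. Since $\lambda^TF_A$ does not increase, the limit stays in that ball. With probability tending to one, the least singular value of $A$ is at least $\sigma\sqrt N/2$. The weight of the limit is then within $2\varepsilon/\sigma$ of $\lambda$, and Theorem 4.3 applies. For any cell satisfying Assumption 4.1, however it was trained, we get
$$\|d_{k+1}\|=(1-\alpha)\|d_k\|\qquad(k\ge k_0).$$

Now share the MGDA weight, which takes $M-1$ numbers, and let the cell propose the step $-td_k$ with $\alpha<t<1$. Its worst increment is $(-t+t^2/2)\|d_k\|^2$, which beats the fallback. From a noncritical start it is accepted at every step, and the convergence factor improves to $1-t$.

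## 6 Conclusion

A definable coordinatewise cell can produce directions far more general than weighted sums. On generic problems with $N\ge M$, however, its linearly stable Pareto critical rest points belong to finitely many weighted sums, all fixed once training ends. Under Assumption 4.1, the deterministic guard reaches other trade-offs by eventually discarding every learned update. Sharing $M-1$ numbers removes both obstructions in the examples above.

These results concern limits, so they are compatible with the fast early progress reported in [1]. The constants $c$ and $k_0$ come from compactness arguments and are not explicit. Explicit estimates for trained cells, gradient noise that does not vanish, and the behaviour of the guard for noncontractive cells remain open.
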